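\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\E{\mathbb E}
\def\F{\mathbb F}
\def\G{\mathbb G}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\X{\mathbb X}
\def\cA{\mathcal A}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cT{\mathcal T}
\def\sB{\mathsf B}
\def\sC{\mathsf C}
\def\sH{\mathsf H}
\def\hW{\widehat W}
\def\hth{\widehat\vartheta}
\def\hl{\widehat\ell}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Heterogeneous Information in a Mean-Variance Portfolio Game:\\ Ordered Filtrations and a Sharp Threshold for Private Reports}
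\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the time-consistent mean-variance game of Huang and Sun, in which $N$ investors trade one stock and care about relative performance. Their equilibrium requires that all investors have the same information and that the expected return take at most two values. We allow any bounded expected return process and give each investor her own exogenous filtration. Strategies are square-integrable adapted processes. If the filtrations are ordered by inclusion, there is exactly one Nash equilibrium for all competition weights $\lambda_i\in[0,1)$, and we give a formula for it. The formula reduces to that of Huang and Sun under common information. It is in closed form when the expected return is constant and each investor either knows it or sees only prices. Without an ordering, the game can break down. Suppose that each investor receives $n$ finite-valued private reports at fixed dates, and that the reports and the expected return are independent of the price noise. Then every such market has exactly one equilibrium if and only if $\sum_{i=1}^N 2n\lambda_i/(N+(2n-1)\lambda_i)\le1$. Above this threshold we construct a market that has either no equilibrium or a continuum of them, and that has none after an arbitrarily small private perturbation of initial wealth.
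\end{abstract}

\textbf{MSC (2020):} 91G10, 91A15, 91A27, 93E11.

\section{Introduction}

Fund managers who are ranked against one another watch the same prices, but they seldom read the same research. To hedge her standing among peers, a manager must forecast both the stock and the positions that others take on the basis of what they alone know. This paper asks when these forecasts and hedges can be mutually consistent.

Our starting point is the game of Huang and Sun \cite{HS}. Each of $N$ investors applies a mean-variance criterion to her terminal wealth less a fraction of the average terminal wealth, a benchmark taken from Espinosa and Touzi \cite{ET} and Lacker and Zariphopoulou \cite{LZ}. The criterion is time-inconsistent. A Nash equilibrium is therefore a profile under which every investor is also in equilibrium with her future selves; see Huang and Zhou \cite{HZ}. The main results of \cite{HS}, Theorems 3.2 and 4.2, construct one such profile through degenerate Cauchy problems. There, the expected return is a hidden two-valued constant or a hidden two-state Markov chain, and everybody observes the stock price and nothing else.

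Two later papers are closest to ours. Chouhan and Thirumulanathan \cite[Proposition 4.4]{CT} keep the information structure of \cite{HS}, and prove uniqueness among bounded, locally H\"older functions of time and the common belief. Huang and Zhu \cite{HZhu} treat one informed and one uninformed investor, but replace the Nash game by a Stackelberg game with a randomizing leader. For expected utility, games with a hidden drift are studied by Deng, Su and Zhou \cite{DSZ}, whose investors have different priors and observe prices, and by Souganidis and Zariphopoulou \cite{SZ}. Possama\"i and Rossato \cite{PR} develop a general theory of time-inconsistent games, and Qiu \cite{Qiu} combines private signals with relative performance in one period. We know of no earlier existence or uniqueness result for the Nash game of \cite{HS} with different filtrations.

We let the expected return be any bounded progressively measurable process, and let investor $i$ observe an exogenous filtration $\G^i$ that contains the price history. Strategies are square-integrable $\G^i$-adapted processes, with no Markov property or regularity imposed. Proposition~\ref{prop:char} identifies the Nash equilibria with the solutions of a linear system built from $N$ oblique projections in $L^2$. These projections come from the F\"ollmer--Schweizer decomposition \cite{FS}, whose link with time-consistent mean-variance investment was found, for one investor, by Czichowsky \cite{Cz}. Under common information the projections coincide. Otherwise they need not commute, and their norms can exceed one.

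When the filtrations are ordered by inclusion, the system factorizes. Theorem~\ref{thm:ordered} gives existence, uniqueness, and a formula for the equilibrium, for every horizon and all competition weights in $[0,1)$. It contains the equilibrium strategies of \cite{HS} as special cases (Remark~\ref{rem:HS}). For a constant expected return with any bounded prior, Corollary~\ref{cor:closed} solves in closed form the game among any numbers of informed and uninformed investors. For arbitrary filtrations, Proposition~\ref{prop:small} gives existence and uniqueness under an explicit bound that links competition, the horizon, and the Sharpe ratio.

Our main result concerns unordered information when the Sharpe ratio is not small. Let each investor receive $n$ finite-valued private reports, the first at time zero. The reports and the expected return may be correlated in any way, but are jointly independent of the price noise. Write $\lambda_i$ for the weight of average wealth in the variance term of investor $i$. Theorems~\ref{thm:below} and \ref{thm:above} show that \emph{every such market has exactly one Nash equilibrium if and only if}
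\begin{equation}\label{Theta}
\Theta_n:=\sum_{i=1}^N\frac{2n\lambda_i}{N+(2n-1)\lambda_i}\le 1 .
\end{equation}
For a common weight $\lambda$, this reads $\lambda\le N/(2n(N-1)+1)$. The condition involves neither the horizon, nor the size of the expected return, nor risk aversion.

These results have two financial implications. First, a difference in the \emph{amount} of information never endangers equilibrium, whereas a difference in its \emph{content} can. Second, the frequency of private news matters. If two investors have positive weights, however small, then \eqref{Theta} fails for large $n$. This is a worst-case statement. In the constant two-valued market of \cite{HS}, conditionally independent initial reports leave the equilibrium unique for all weights (Theorem~\ref{thm:binary}).

Section~\ref{sec:setup} formulates the game and characterizes its equilibria. Section~\ref{sec:general} treats general information flows, and Section~\ref{sec:reports} treats private reports. Section~\ref{sec:discuss} interprets the threshold and states the limits of the analysis. All proofs are in the appendices.

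\section{The Setup}\label{sec:setup}

Fix $T>0$ and $N\ge2$. Let $(\Omega,\cF,\F,\P)$ satisfy the usual conditions and carry an $\F$-Brownian motion $W$ and a bounded progressively measurable process $\mu$. The interest rate is $r\ge0$, and the stock follows $dS=\mu S\,dt+\sigma S\,dW$ with constants $\sigma,S(0)>0$. Put
\[
\vartheta(t):=\frac{\mu(t)-r}{\sigma},\qquad R(t):=\int_0^t\vartheta(u)\,du+W(t),
\]
and let $K$ be a constant with $|\vartheta|\le K$. The processes $R$ and $S$ generate the same augmented filtration $\F^S$. We write $L^2$ for $L^2(\cF_T,\P)$.

Investor $i$ observes a filtration $\G^i=\{\cG^i_t\}$ that satisfies the usual conditions and $\F^S\subseteq\G^i\subseteq\F$. Her initial wealth $x_i$ is square integrable and $\cG^i_0$-measurable. Let $\hth_i$ be the $\G^i$-optional projection of $\vartheta$. Then $|\hth_i|\le K$, and the innovation $\hW_i:=R-\int_0^\cdot\hth_i\,du$ is a $\G^i$-Brownian motion.

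\begin{definition}
The set $\cA_i$ of admissible strategies consists of the $\G^i$-progressively measurable processes $\pi$ with $\E\int_0^T\pi^2dt<\infty$. Processes that agree $dt\otimes d\P$-a.e.\ are identified.
\end{definition}

If investor $i$ holds the amount $\pi_i\in\cA_i$ in the stock, her terminal wealth is
\[
X_i=e^{rT}x_i+\int_0^T\phi_i\,dR,\qquad\text{where }\phi_i(t):=\sigma e^{r(T-t)}\pi_i(t).
\]
A bar denotes an average over investors. Given $\gamma_i>0$ and $\lambda^M_i,\lambda^V_i\in[0,1)$, her objective at time $t$ is that of \cite{HS}, conditioned on her own information:
\[
J_i(t;\bm\pi):=\E\big[X_i-\lambda_i^M\overline X\,\big|\,\cG^i_t\big]-\frac{\gamma_i}{2}\Var\big[X_i-\lambda_i^V\overline X\,\big|\,\cG^i_t\big].
\]
Throughout, we abbreviate
\[
\lambda_i:=\lambda_i^V,\qquad \kappa_i:=\frac{1-\lambda_i^M/N}{\gamma_i(1-\lambda_i/N)} .
\]

\begin{definition}\label{def:E}
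A profile $\bm\pi\in\cA_1\times\dots\times\cA_N$ is a Nash equilibrium if, for every $i$, $t\in[0,T)$, $\pi_i'\in\cA_i$, and sequence $h_k\downarrow0$,
\[
\liminf_{k\to\infty}\frac{J_i(t;\bm\pi)-J_i(t;\bm\pi^{h_k})}{h_k}\ge0\quad\text{a.s.}
\]
Here $\bm\pi^h$ is obtained from $\bm\pi$ by replacing $\pi_i$ with $\pi_i'$ on $(t,t+h]$.
\end{definition}

\begin{remark}\label{rem:open}
This is the open-loop form of the equilibrium condition, as in Hu, Jin and Zhou \cite{HJZ}. For feedback rules that do not involve wealth, such as all the equilibria found in \cite{HS}, it is the inequality of \cite{HS} evaluated at the realized state, with non-Markov deviations also allowed. All existence and uniqueness statements below refer to Definition~\ref{def:E}.
\end{remark}

Let $\cK_i:=\{\int_0^T\phi\,dR:\phi\in\cA_i\}\subseteq L^2$ be the gains attainable by investor $i$. The first assertion of the next lemma is a special case of the existence of the F\"ollmer--Schweizer decomposition \cite{MS}. Section~\ref{pf:proj} gives a short direct proof of the whole lemma.

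\begin{lemma}\label{lem:proj}
For each $\xi\in L^2$ there is a unique $\sH_i\xi\in\cA_i$ such that $\Pi_i\xi:=\int_0^T\sH_i\xi\,dR$ satisfies
\begin{equation}\label{orth}
\E\Big[(\xi-\Pi_i\xi)\int_0^T\psi\,d\hW_i\Big]=0\qquad\forall\psi\in\cA_i .
\end{equation}
The map $\Pi_i$ is a linear projection onto $\cK_i$, vanishes on $L^2(\cG^i_0)$, and has norm at most $e^{K^2T/2}$.
\end{lemma}

Define $M_i:=\int_0^T\hth_i\,d\hW_i$, and let $A$ be the matrix
\[
A_{ij}:=a_i1_{\{i\ne j\}},\qquad a_i:=\frac{\lambda_i}{N-\lambda_i},
\]
which also appears in \cite{DSZ}. Denote its spectral radius by $\varrho$. The next two results are proved in Sections~\ref{pf:char} and \ref{pf:A}.

\begin{proposition}\label{prop:char}
A profile $\bm\pi$ is a Nash equilibrium if and only if
\begin{equation}\label{FOC}
\phi_i=\sH_i\big(\kappa_iM_i+\lambda_i\overline X\big),\qquad i=1,\dots,N.
\end{equation}
Moreover, $\bm\pi\mapsto(X_1,\dots,X_N)$ is a bijection from the Nash equilibria onto the solutions in $(L^2)^N$ of
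\begin{equation}\label{system}
X_i=b_i+\sum_{j}A_{ij}\Pi_iX_j,\qquad b_i:=e^{rT}x_i+\frac{N\kappa_i}{N-\lambda_i}\Pi_iM_i .
\end{equation}
\end{proposition}

\begin{lemma}\label{lem:A}
We have $\varrho<1$, and $\varrho=0$ if and only if at most one $\lambda_i$ is positive. For every $n\ge1$, $\Theta_n\le1$ if and only if $2n\varrho\le1$. If $\varrho>0$, there are probability vectors $v,w$ with $Av=\varrho v$ and $w^\top A=\varrho w^\top$.
\end{lemma}

\section{The Case of General Information Flows}\label{sec:general}

No structure is imposed on $\mu$ in this section, and private information may arrive continuously. The proofs are in Appendix~\ref{pf:general}.

\subsection{Analysis under Ordered Information}

\begin{theorem}\label{thm:ordered}
Suppose that $\G^1\subseteq\dots\subseteq\G^N$. Then there is exactly one Nash equilibrium, namely
\begin{equation}\label{NE}
\pi_i^*(t)=\frac{e^{-r(T-t)}}{\sigma}\,\sH_i\big(\kappa_iM_i+\lambda_i\Xi\big)(t),\qquad i=1,\dots,N.
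\end{equation}
Here $\Xi$ is the equilibrium average wealth. With $\omega_j:=\lambda_j/(N-\sum_{i\ge j}\lambda_i)$, it is given by
\begin{equation}\label{Xi}
\Xi=(I+\omega_1\Pi_1)\cdots(I+\omega_N\Pi_N)\Big(e^{rT}\overline x+\frac1N\sum_j\kappa_j\Pi_jM_j\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:HS}
Let all filtrations coincide, and drop the index from $\sH_i$, $M_i$ and $\hth_i$. Since $\sH\overline X=\overline\phi$, averaging \eqref{FOC} gives
\begin{equation}\label{common}
\phi_i^*=\Big(\kappa_i+\frac{\lambda_i}{1-\overline\lambda}\overline\kappa\Big)\sH M,\qquad \sH M=\hth-\sH\Big(\int_0^T\hth^2dt\Big).
\end{equation}
In the partial information models of \cite{HS}, $\hth$ is a function of a posterior probability $P$ with $dP=\eta(P)dt+\beta(P)d\hW$. By \cite[Lemma 3.3]{HS}, the problem
\[
\partial_tc_i+(\eta-\beta\hth)\partial_pc_i+\tfrac12\beta^2\partial_{pp}c_i+\kappa_i\hth^2=0,\qquad c_i(T,\cdot)=0,
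\]
has a classical solution with $\partial_pc_i$ bounded. It\^o's formula gives $\kappa_i\int_0^T\hth^2dt=c_i(0,P(0))+\int_0^T\beta\partial_pc_i\,dR$. Hence $\kappa_i\sH M=\kappa_i\hth-\beta\partial_pc_i$, and \eqref{common} is the profile of \cite[Theorems 3.2 and 4.2]{HS}. That profile is thus the only equilibrium among all admissible processes.
\end{remark}

Next, let $\vartheta$ be constant in time and independent of $W$, with any compactly supported law $\nu$. As in Karatzas and Zhao \cite{KZ}, put
\[
F(t,y):=\int e^{zy-z^2t/2}\,\nu(dz),\qquad f:=\partial_y\log F .
\]
With $Y$ normally distributed with mean $y$ and variance $T-t$, define
\[
g_1(t,y):=2\E[f(T,Y)]-f(t,y),\qquad g_2(t,y):=\E[f(T,Y)+Y\partial_yf(T,Y)].
\]

\begin{corollary}\label{cor:closed}
In this market, let initial wealth be deterministic. Suppose that the investors in a set $\mathcal I$ observe $\vartheta$ and $S$, while those in its complement $\mathcal U$ observe only $S$. Put $\kappa_{\mathcal I}:=\frac1N\sum_{j\in\mathcal I}\kappa_j$, and define $\kappa_{\mathcal U}$, $\lambda_{\mathcal I}$, $\lambda_{\mathcal U}$ likewise. The unique Nash equilibrium is
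\[
\sigma e^{r(T-t)}\pi_i^*(t)=\lambda_i\frac{\kappa_{\mathcal U}g_1+\kappa_{\mathcal I}g_2}{1-\overline\lambda}+
\begin{cases}
\kappa_ig_1,& i\in\mathcal U,\\[3pt]
\kappa_i\vartheta+\dfrac{\lambda_i\kappa_{\mathcal I}}{1-\lambda_{\mathcal I}}(\vartheta-g_2),& i\in\mathcal I,
\end{cases}
\]
where $g_1$ and $g_2$ are evaluated at $(t,R(t))$.
\end{corollary}

The function $g_1$ is the demand of a lone investor who learns from prices. It is the sum of the myopic and hedging demands of Basak and Chabakauri \cite{BC}. The function $g_2$ has no counterpart under common information: it is the position with which an uninformed investor hedges the gains of an informed one. For $\mathcal I=\emptyset$ and a two-point $\nu$, the corollary replaces the Cauchy problem in the strategy of \cite[Theorem 3.2]{HS} by one Gaussian integral.

\subsection{Analysis under Arbitrary Information}

\begin{proposition}\label{prop:small}
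If $\varrho\,e^{K^2T/2}<1$, there is exactly one Nash equilibrium, whatever the filtrations $\G^1,\dots,\G^N$.
\end{proposition}

Since $\varrho<1$, this covers all weights when $K^2T$ is small. For large $K^2T$ it covers only very weak competition. The next section removes the dependence on $K^2T$ when private news arrives finitely often.

\section{The Case of Finitely Many Private Reports}\label{sec:reports}

Fix $n\ge1$ and dates $0=t_0<t_1<\dots<t_n=T$. \emph{Period $m$} is $[t_{m-1},t_m)$, with $T$ included in period $n$.

\begin{definition}
An \emph{$n$-report market} consists of a bounded measurable process $\mu$ and finite-valued random variables $\zeta=(\zeta_i^m)_{i\le N,\,m\le n}$ such that $(\mu,\zeta)$ is independent of $W$. Up to null sets, $\cF_t=\sigma(\mu,\zeta)\vee\cF^W_t$ and
\[
\cG^i_t=\cF^S_t\vee\sigma(\zeta_i^1,\dots,\zeta_i^m)\qquad\text{for $t$ in period $m$.}
\]
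\end{definition}

The joint law of $(\mu,\zeta)$ is arbitrary. Both partial information models of \cite{HS} are $n$-report markets with constant reports.

\subsection{Analysis up to the Threshold}

Define $\Q$ by $d\Q/d\P=\exp(-\int_0^T\vartheta\,dW-\frac12\int_0^T\vartheta^2dt)$. Under $\Q$, the process $R$ is an $\F$-Brownian motion, and so it is independent of $(\mu,\zeta)$. Given a claim $\xi$, set
\begin{equation}\label{UV}
\begin{gathered}
U_n:=\E[\xi\,|\,\cG^i_T],\qquad V_{m-1}:=\E_\Q[U_m\,|\,\cG^i_{t_{m-1}}]\quad(1\le m\le n),\\
U_m:=\E[V_m\,|\,\cG^i_{t_m-}]\quad(1\le m<n).
\end{gathered}
\end{equation}
Thus price moves are averaged under $\Q$, and reports are averaged under $\P$. Put
\begin{equation}\label{BC}
\sB_i\xi:=U_n+\sum_{m=1}^{n-1}(U_m-V_m),\qquad \sC_i\xi:=V_0 .
\end{equation}

The choice of norm is what removes $K$ and $T$. For $\xi=G(\zeta,R)$, let $\xi^*:=\max_z|G(z,R)|$, where $z$ runs over the values that $\zeta$ takes with positive probability. For $p\in[1,\infty]$, let $\X_p$ be the space of such $\xi$ with
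\[
\|\xi\|_p:=\|\xi^*\|_{L^p(\Q)}<\infty .
\]
By independence, $\X_p$ is $L^p(\sigma(\zeta,R),\Q)$ with an equivalent norm. Each $\P$-conditional expectation in \eqref{UV} keeps the price path fixed and takes a finite convex combination over reports. Hence \eqref{UV} makes sense on all of $\X_1$.

\begin{lemma}\label{lem:rec}
In an $n$-report market, $\Pi_i=\sB_i-\sC_i$ on $L^2$. On each $\X_p$, we have $\|\sB_i\|\le2n-1$ and $\|\sC_i\|\le1$, and $\sC_i$ has finite rank.
\end{lemma}

\begin{theorem}\label{thm:below}
If $\Theta_n\le1$, every $n$-report market has exactly one Nash equilibrium, for every initial wealth.
\end{theorem}

See Sections~\ref{pf:rec} and \ref{pf:below} for the proofs. The critical case $\Theta_n=1$ is included.

\subsection{Analysis beyond the Threshold}

The condition of Theorem~\ref{thm:below} cannot be weakened for any $n$, any $N$, or any vector of weights.

\begin{theorem}\label{thm:above}
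Suppose that $\Theta_n>1$. For any $T$, $r$, $\sigma$ and report dates, there is an $n$-report market in which $\mu$ takes only two values and the following hold for all $(\gamma_i,\lambda_i^M)_{i\le N}$.
\begin{itemize}
\item[(i)] For every initial wealth, deterministic or not, the set of Nash equilibria is either empty or contains a line.
\item[(ii)] The first report of each investor $i$ contains a sign $s_i\in\{-1,1\}$ with the following property. If $x_i=x_i^0+\chi s_i$ for all $i$, with constants $x_i^0\in\R$ and $\chi\ne0$, then there is no Nash equilibrium.
\end{itemize}
\end{theorem}

Appendix~\ref{pf:above} constructs this market. Together with Lemma~\ref{lem:A} and Proposition~\ref{prop:small}, the two theorems immediately give the following.

\begin{corollary}
Every $n$-report market has exactly one Nash equilibrium if and only if \eqref{Theta} holds. Every market of Section~\ref{sec:setup} has exactly one Nash equilibrium if and only if at most one $\lambda_i$ is positive. Both equivalences remain true if initial wealth is required to be deterministic.
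\end{corollary}

Particular markets can still behave well above the threshold. The next result, proved in Section~\ref{pf:binary}, adds private signals to the market of \cite[Theorem 3.2]{HS}.

\begin{theorem}\label{thm:binary}
Consider a $1$-report market in which $\mu$ is constant in time and takes two values. If the reports are conditionally independent given $\mu$, there is exactly one Nash equilibrium for all $\lambda_1,\dots,\lambda_N\in[0,1)$.
\end{theorem}

\section{Discussion}\label{sec:discuss}

\subsection{Where the Threshold Comes From}

If $\Pi_i$ were a conditional expectation, \eqref{system} would be a static beauty contest of the kind studied in \cite{MSh,GM,LMO}. It could then be solved by iterating expectations, because $\varrho<1$. An investor, however, cannot simply choose her forecast of the benchmark as her terminal wealth. She has to reach it by trading, and she cannot trade on a report before it arrives. By Lemma~\ref{lem:rec}, her hedge earns $\sum_{m=1}^n(U_m-V_{m-1})$, the sum of the price-driven revisions of her valuation.

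Consider a benchmark with values in $[-1,1]$. Prices may move her valuation from $-1$ to $1$ in each period, and each new report may send it back to $-1$. Her hedge then earns $2n$, and this gain enters the benchmark of everybody else. The proof of Theorem~\ref{thm:above} shows that a common prior can come arbitrarily close to sustaining this loop. It uses prior weights of different orders of magnitude to shape beliefs about beliefs, a device in the tradition of Rubinstein \cite{Ru}.

\subsection{Scope of the Results}

The market in Theorem~\ref{thm:above} has correlated reports and a large value of $K^2T$. Some size is unavoidable, since Proposition~\ref{prop:small} forces $K^2T\ge2\log(1/\varrho)$ in any such example. For deterministic initial wealth, we do not determine which alternative in Theorem~\ref{thm:above}(i) occurs. Filtrations are exogenous throughout, so investors do not learn from one another's trades, in contrast to \cite{HZhu}. Finally, we make no claim about closed-loop equilibria in wealth-dependent rules, for which a deviation changes later play.

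\appendix

\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{pf:proj}

Take $c>K^2$ and equip $\cA_i$ with the Hilbert norm $|\phi|_c^2:=\E\int_0^Te^{ct}\phi^2dt$. The bilinear form
\[
\mathfrak b(\phi,\psi):=\E\Big[\int_0^T\phi\,dR\int_0^Te^{ct}\psi\,d\hW_i\Big]
\]
is bounded. With $Z(t):=\int_0^te^{cu}\phi\,d\hW_i$, Fubini's theorem gives $\E\int_0^Te^{-ct}Z^2dt\le|\phi|_c^2/c$. Hence
\[
\mathfrak b(\phi,\phi)=|\phi|_c^2+\E\int_0^T\phi\,\hth_iZ\,dt\ge(1-K/\sqrt c)\,|\phi|_c^2 .
\]
By the Lax--Milgram theorem, \eqref{orth} has a unique solution, which is a bounded linear function of $\xi$. Uniqueness shows that $\sH_i(\int_0^T\phi\,dR)=\phi$ for $\phi\in\cA_i$, and that $\sH_i=0$ on $L^2(\cG^i_0)$.

For the norm bound, let $\phi:=\sH_i\xi$ and define
\begin{equation}\label{LY}
L(t):=\E[\xi-\Pi_i\xi\,|\,\cG^i_t],\qquad Y(t):=L(t)+\int_0^t\phi\,dR .
\end{equation}
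By \eqref{orth}, $[L,\hW_i]=0$. Also $Y(T)=\E[\xi|\cG^i_T]$ and $\sup_t|Y(t)|\in L^2$. It\^o's formula yields
\[
e^{K^2T}\E Y(T)^2=\E L(0)^2+\E\int_0^Te^{K^2t}\big(K^2Y^2+2Y\phi\hth_i+\phi^2\big)dt+\E\int_{(0,T]}e^{K^2t}d[L]\ge\E L(T)^2 .
\]
Therefore $\E(\xi-\Pi_i\xi)^2=\E L(T)^2+\E(\xi-Y(T))^2\le e^{K^2T}\E\xi^2$. Finally, a bounded projection $\Pi\ne0,I$ on a Hilbert space satisfies $\|\Pi\|=\|I-\Pi\|$; see \cite{Sz}.\qed

\subsection{Proof of Proposition~\ref{prop:char}}\label{pf:char}

Fix $\bm\pi$ and $i$. A subscript $t$ denotes conditioning on $\cG^i_t$. Let $c:=1-\lambda_i/N\in(0,1]$, $\xi:=X_i-\lambda_i\overline X$, and $y(t):=\E_t\xi$. Let $z\in\cA_i$ be the integrand of $y$ against $\hW_i$ in the Kunita--Watanabe decomposition, and put $D:=\kappa_i\hth_i-z$. We show that the condition on investor $i$ in Definition~\ref{def:E} holds if and only if $D=0$.

A deviation adds $\Delta:=\int_t^{t+h}\psi\,dR$ to $X_i$, where $\psi\in\cA_i$ is arbitrary. Since $1-\lambda_i^M/N=\gamma_ic\kappa_i$, the normalized gain $\Gamma_h:=(J_i(t;\bm\pi^h)-J_i(t;\bm\pi))/(\gamma_ic)$ is
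\begin{align}
\Gamma_h&=\kappa_i\E_t\Delta-\Cov_t(\xi,\Delta)-\frac c2\Var_t\Delta\notag\\
&=\E_t\int_t^{t+h}\psi D\,du-\E_t\Big[\big(y(t+h)-y(t)\big)\int_t^{t+h}\psi\hth_i\,du\Big]-\frac c2\Var_t\Delta.\label{gain}
\end{align}
Put $\alpha_h:=(\E_t\int_t^{t+h}\psi^2du)^{1/2}$ and $\beta_h:=(\E_t(y(t+h)-y(t))^2)^{1/2}$. The middle term of \eqref{gain} is at most $K\sqrt h\,\alpha_h\beta_h$ in absolute value, and
\[
\big|(\Var_t\Delta)^{1/2}-\alpha_h\big|\le K\sqrt h\,\alpha_h .
\]
Along any sequence $h_k\downarrow0$, the variables $\beta_{h_k}$ decrease a.s., and $\E\beta_{h_k}^2\to0$ by right continuity. Thus $\beta_{h_k}\to0$ a.s.

If $D=0$ and $K\sqrt h\le1/2$, then
\[
\Gamma_h\le K\sqrt h\,\alpha_h\beta_h-\frac c8\alpha_h^2\le\frac{2K^2}{c}\,h\,\beta_h^2,
\]
which gives the required inequality.

For the converse we differentiate in time, as in \cite{HJZ}. By the Lebesgue differentiation theorem for Bochner integrals, $h^{-1}\int_t^{t+h}D\,du\to D(t)$ in $L^2$ for a.e.\ $t$. For such $t$, take $\psi:=D(t)1_{(t,T]}$, so that $\alpha_h=\sqrt h\,|D(t)|$. The estimates above give $\Gamma_h/h\to(1-c/2)D(t)^2$ in probability, and hence a.s.\ along some sequence. Definition~\ref{def:E} then forces $D(t)=0$ a.s.

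Now $D=0$ means that $\xi-\kappa_iM_i$ is orthogonal to every $\int_0^T\psi\,d\hW_i$, that is, $\sH_i(\xi-\kappa_iM_i)=0$. As $\sH_iX_i=\phi_i$, this is \eqref{FOC}. Equilibria therefore correspond one-to-one to the solutions of
\begin{equation}\label{system0}
X_i=e^{rT}x_i+\Pi_i(\kappa_iM_i+\lambda_i\overline X),\qquad i=1,\dots,N.
\end{equation}
Each of \eqref{system0} and \eqref{system} implies $\Pi_iX_i=X_i-e^{rT}x_i$. Moving the term $\frac{\lambda_i}{N}\Pi_iX_i$ across shows that the two systems are equivalent.\qed

\subsection{Proof of Lemma~\ref{lem:A}}\label{pf:A}

The row sums $(N-1)a_i$ of $A$ are less than one, so $\varrho<1$. Put $\varphi(y):=\sum_ia_i/(y+a_i)$ for $y>0$, and note that $\Theta_n=\varphi(1/(2n))$. If at most one $a_i$ is positive, then $A^2=0$ and $\varphi<1$. Otherwise $\varphi$ is strictly decreasing and equals one at a unique $y_0>0$. The vectors $(a_i/(y_0+a_i))_i$ and $(1/(y_0+a_i))_i$ are right and left eigenvectors of $A$ for $y_0$. The second is strictly positive, so $y_0=\varrho$. All the assertions follow.\qed

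\subsection{Proof of Lemma~\ref{lem:rec}}\label{pf:rec}

The density $d\Q/d\P$ and its inverse have moments of all orders. In particular,
\begin{equation}\label{embed}
L^4(\Q)\subseteq L^2(\P)\subseteq L^1(\Q).
\end{equation}

Let $\xi\in L^2$, and take $\phi,L,Y$ as in \eqref{LY}. Consider the measure with $\P$-density $\mathcal E(-\int\hth_i\,d\hW_i)_T$. Under it, $R$ is a $\G^i$-Brownian motion, and $L$ remains a local martingale because $[L,\hW_i]=0$. During period $m$, the filtration $\G^i$ is generated by $\cG^i_{t_{m-1}}$ and the increments of $R$. By Brownian martingale representation, the increments of $L$ in that period form a stochastic integral against $R$. Since $[L,R]=0$, the process $L$ is constant on each period.

It follows that $Y(t_m-)-Y(t_{m-1})=\int_{t_{m-1}}^{t_m}\phi\,dR$. This has zero $\Q$-mean given $\cG^i_{t_{m-1}}$, because $\E_\Q(\int_0^T\phi^2dt)^{1/2}<\infty$ by \eqref{embed}. Moreover, $Y(T-)=Y(T)=\E[\xi|\cG^i_T]$, and $Y(t_m-)=\E[Y(t_m)|\cG^i_{t_m-}]$ because $L$ is a martingale. Backward induction gives $U_m=Y(t_m-)$ and $V_m=Y(t_m)$. Hence
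\[
\Pi_i\xi=\sum_{m=1}^n(U_m-V_{m-1})=\sB_i\xi-\sC_i\xi .
\]

Now let $\xi\in\X_p$. We have $\cF^S_{t_m}\subseteq\cG^i_{t_m-}$, and $\zeta$ is independent of $R$ under $\Q$. Backward induction therefore bounds both $|U_m|$ and $|V_m|$ by $\E_\Q[\xi^*|\cF^S_{t_m}]$. This bound depends on $R$ alone, so it also dominates $U_m^*$ and $V_m^*$. By Jensen's inequality, each of the $2n$ terms in \eqref{BC} has norm at most $\|\xi\|_p$. Finally, $\sC_i\xi$ is a function of $\zeta_i^1$, so $\sC_i$ has finite rank.\qed

\section{Proofs of Theorem~\ref{thm:ordered}, Corollary~\ref{cor:closed}, and Proposition~\ref{prop:small}}\label{pf:general}

\subsection{Proof of Theorem~\ref{thm:ordered}}

Averaging \eqref{system0} gives
\begin{equation}\label{avg}
\Big(I-\frac1N\sum_j\lambda_j\Pi_j\Big)\overline X=e^{rT}\overline x+\frac1N\sum_j\kappa_j\Pi_jM_j .
\end{equation}
Conversely, inserting a solution of \eqref{avg} in the right-hand side of \eqref{system0} produces a solution of \eqref{system0} with that average.

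For $i\ge j$ we have $\cK_j\subseteq\cK_i$, and hence $\Pi_i\Pi_j=\Pi_j$. With $\alpha_j:=\lambda_j/(N-\sum_{i>j}\lambda_i)\in[0,1)$, this gives
\[
\Big(I-\frac1N\sum_{i>j}\lambda_i\Pi_i\Big)(I-\alpha_j\Pi_j)=I-\frac1N\sum_{i\ge j}\lambda_i\Pi_i .
\]
The operator in \eqref{avg} thus equals $(I-\alpha_N\Pi_N)\cdots(I-\alpha_1\Pi_1)$. Since $\Pi_j^2=\Pi_j$ and $\omega_j=\alpha_j/(1-\alpha_j)$, the factor $I-\alpha_j\Pi_j$ has inverse $I+\omega_j\Pi_j$. So \eqref{Xi} is the unique solution of \eqref{avg}, and \eqref{NE} follows from \eqref{FOC}.\qed

\subsection{Proof of Corollary~\ref{cor:closed}}

After relabeling, Theorem~\ref{thm:ordered} applies. Let $\sH$ and $M$ refer to the filtration $\F^S$. By Bayes' formula, $f(t,R(t))$ and $\partial_yf(t,R(t))$ are the posterior mean and variance of $\vartheta$; the functions $f$ and $\partial_yf$ are bounded. As $F$ solves the backward heat equation, $\log F(T,R(T))=\int_0^Tf\,dR-\frac12\int_0^Tf^2dt$. Hence
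\[
M=\int_0^Tf\,dR-\int_0^Tf^2dt=2\log F(T,R(T))-\int_0^Tf\,dR .
\]
Let $\varphi$ be smooth with $\varphi'$ of linear growth. By It\^o's formula, $\varphi(R(T))$ is a constant plus the integral against $R$ of the admissible process $\E[\varphi'(Y)]|_{y=R(t)}$. This process is therefore $\sH\varphi(R(T))$. It follows that $\sH M=g_1$. By \eqref{orth}, $\sH\xi=\sH\E[\xi|\cF^S_T]$, so also
\[
\sH(\vartheta R(T))=\sH\big(f(T,R(T))R(T)\big)=g_2 .
\]

For $i\in\mathcal I$ we have $M_i=\vartheta R(T)-\vartheta^2T$, so $\sH_iM_i=\vartheta$; also $\sH_i\overline X=\overline\phi$. With $\psi:=\sH\overline X$, condition \eqref{FOC} reads $\phi_i=\kappa_i\vartheta+\lambda_i\overline\phi$ on $\mathcal I$, and $\phi_i=\kappa_ig_1+\lambda_i\psi$ on $\mathcal U$. Averaging gives
\[
(1-\lambda_{\mathcal I})\overline\phi=\kappa_{\mathcal I}\vartheta+\kappa_{\mathcal U}g_1+\lambda_{\mathcal U}\psi .
\]
Integrate against $R$ and apply $\sH$ to get $(1-\overline\lambda)\psi=\kappa_{\mathcal I}g_2+\kappa_{\mathcal U}g_1$. Subtraction yields $(1-\lambda_{\mathcal I})(\overline\phi-\psi)=\kappa_{\mathcal I}(\vartheta-g_2)$, and the formula follows.\qed

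\subsection{Proof of Proposition~\ref{prop:small}}

Let $\mathcal L$ be the linear part of the right-hand side of \eqref{system}, and let $y$ be the vector of $L^2$-norms of $X\in(L^2)^N$. By Lemma~\ref{lem:proj}, the vector of norms of $\mathcal L^kX$ is bounded componentwise by $(e^{K^2T/2}A)^ky$. Hence $\sum_k\mathcal L^k$ converges in operator norm, and $I-\mathcal L$ is invertible.\qed

\section{Proofs of Theorems~\ref{thm:below} and \ref{thm:binary}}

Both proofs rest on one reduction. Define $(\mathcal BX)_i:=\sum_jA_{ij}\sB_iX_j$ and $(\mathcal CX)_i:=\sum_jA_{ij}\sC_iX_j$. Under the hypotheses of either theorem, Lemma~\ref{lem:A} gives $(2n-1)\varrho<1$. By Lemma~\ref{lem:rec} and the componentwise bound just used, $I-\mathcal B$ is invertible on every $\X_p^N$, with inverse $\sum_k\mathcal B^k$. As $\mathcal C$ has finite rank, $I-\mathcal B+\mathcal C$ is Fredholm of index zero.

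It suffices to show that the homogeneous system
\begin{equation}\label{hom}
X_i=a_i\sum_{j\ne i}(\sB_i-\sC_i)X_j,\qquad i=1,\dots,N,
\end{equation}
has only the zero solution in $\X_1^N$. Indeed, $I-\mathcal B+\mathcal C$ is then injective, hence invertible, on $\X_4^N$. We have $b_i\in\X_4$, because $M_i=\int_0^T\hth_i\,dR-\int_0^T\hth_i^2dt$ and $\hth_i$ is bounded. By \eqref{embed}, this yields a solution of \eqref{system} in $(L^2)^N$. The difference of two solutions lies in $\X_1^N$, again by \eqref{embed}, and solves \eqref{hom}.

\subsection{Proof of Theorem~\ref{thm:below}}\label{pf:below}

Let $X\in\X_1^N$ solve \eqref{hom}. Each $X_j$ is a linear combination of terms $U_m-V_{m-1}$. Such a term has zero $\Q$-mean given $\zeta$, since $\zeta$ and $R$ are $\Q$-independent. Thus $\E_\Q[X_j|\zeta]=0$. We claim that
\begin{equation}\label{strict}
\|\sC_iX_j\|_1<\|X_j\|_1\qquad\text{whenever }X_j\ne0 .
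\end{equation}

Suppose that equality holds. Then there are a sign $\iota$ and a non-null event $B=\{\zeta_i^1=z\}$ on which $\iota\,\sC_iX_j=\E_\Q X_j^*=\sC_iX_j^*$. So $\sC_i(X_j^*-\iota X_j)=0$ on $B$, where $X_j^*-\iota X_j\ge0$. The map $\sC_i$ is a composition of conditional expectations, under equivalent measures, given $\sigma$-fields that contain $B$. Hence $\iota X_j=X_j^*$ a.s.\ on $B$. Then $0=\E_\Q[\iota X_j1_B]=\Q(B)\,\E_\Q X_j^*$, so $X_j=0$. This proves \eqref{strict}.

Put $y_i:=\|X_i\|_1$. By Lemma~\ref{lem:rec}, $y_i\le2na_i\sum_{j\ne i}y_j$, that is,
\[
y_i\le\frac{2na_i}{1+2na_i}\sum_jy_j .
\]
If $y_i>0$, then $a_i>0$ and $X_j\ne0$ for some $j\neq i$, so this inequality is strict by \eqref{strict}. Thus $X\ne0$ would imply $\sum_jy_j<\Theta_n\sum_jy_j$, contradicting $\Theta_n\le1$.\qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{pf:binary}

Let $X\in\X_1^N$ solve \eqref{hom}. It is bounded, since $X=-\sum_k\mathcal B^k\mathcal CX$ and $\mathcal CX$ is bounded. Write $X_j=G_j(\zeta_j^1,R)$. Let $\mu_1,\mu_2$ be the values of $\mu$, and let $\nu_j^k$ be the law of $\zeta_j^1$ given $\mu=\mu_k$. Define
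\[
m_j^k:=\sum_z\nu_j^k(z)G_j(z,R),\qquad D_j:=m_j^1-m_j^2,\qquad p_i(\zeta_i^1,R):=\P(\mu=\mu_1\,|\,\cG^i_T).
\]
Given $\mu$, the variables $\zeta_1^1,\dots,\zeta_N^1,R$ are independent. So $\E[X_j|\cG^i_T]=m_j^2+p_iD_j$ for $j\ne i$. With $\mathsf N\xi:=\xi-\E_\Q\xi$, system \eqref{hom} becomes
\begin{equation}\label{bin}
G_i(z,R)=\sum_jA_{ij}\,\mathsf N\big(m_j^2+p_i(z,R)D_j\big).
\end{equation}
Integrating in $z$ against $\nu_i^1-\nu_i^2$ gives $D_i=\sum_jA_{ij}\mathsf N(d_iD_j)$. Here $d_i$ is a difference of two averages of $p_i$, so $|d_i|\le1$. Since $\mathsf N$ is a contraction on $L^2(\Q)$ and $\varrho<1$, we get $D=0$. Integrating \eqref{bin} against $\nu_i^2$ then gives $m_i^2=\sum_jA_{ij}\mathsf Nm_j^2$, so $m^2=0$ for the same reason. By \eqref{bin}, $X=0$.\qed

\section{Proof of Theorem~\ref{thm:above}}\label{pf:above}

By Lemma~\ref{lem:A}, we can fix $q_1$ with
\[
\frac1{2n}<q_1<\min\Big\{\varrho,\frac1{2n-1}\Big\},\qquad\text{and put}\qquad \overline u:=\frac1{1-(2n-1)q_1}\ge1 .
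\]
Since $1-q_1\overline u=(1-2nq_1)\overline u<0$, there is $\eps\in(0,1/3)$ with
\begin{equation}\label{eps}
1-q_1\overline u+14\eps\overline u^2<0 .
\end{equation}
Choose $k$ with $2^{-k}\le\eps$. Let $\Sigma:=\{-1,1\}^k$ and $\bm1:=(1,\dots,1)\in\Sigma$. Two further parameters, $K\ge1$ and $\delta\in(0,1)$, will be fixed in Steps 3 and 5.

\medskip\noindent\textbf{Step 1: The market.}
Split period $m$ into $k$ equal intervals $I_{m,1},\dots,I_{m,k}$. A \emph{pattern} $\ell=(\ell_1,\dots,\ell_n)\in\Sigma^n$ prescribes $\vartheta=K\ell_{m,j}$ on $I_{m,j}$. Thus $\mu$ takes the two values $r\pm\sigma K$. With an extra symbol $*$, put
\[
\ell^{[m]}:=(\ell_1,\dots,\ell_m,*,\dots,*),\qquad \cT:=\{\ell^{[m]}:\ell\in\Sigma^n,\ 1\le m\le n\}.
\]
The elements of $\cT$ are sequences of length $n$, called \emph{messages}. A message $\tau$ \emph{agrees} with $\ell$ if $\tau=\ell^{[m]}$ for some $m$. Let $e(\tau,\ell):=1$ in that case, and $e(\tau,\ell):=-1$ otherwise.

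A \emph{scenario} specifies a pattern, messages $\tau^1,\dots,\tau^N$, and signs $e_1,\dots,e_N$. There are two kinds.
\begin{itemize}
\item Scenario $\mathsf c(\ell,m)$ exists if $m=n$, or if $1\le m<n$ and $\ell_{m+1}=\bm1$. Its pattern is $\ell$, all messages are $\ell^{[m]}$, and all signs are $1$. Its weight is $K^{n-m}$.
\item Scenario $\mathsf d(\ell,i,\tau)$ exists for all $\ell$, $i$, and $\tau\in\cT\setminus\{\ell\}$. Its pattern is $\ell$. Investor $i$ has message $\tau$ and sign $e(\tau,\ell)$, and all others have message $\ell$ and sign $1$. Its weight is $K^{-1}$.
\end{itemize}

Draw a scenario $\mathsf s$ with probability proportional to its weight. Let $\iota_0,\iota_1,\dots,\iota_N$ be random signs with $\E\iota_0=0$ and $\E\iota_i=\sqrt\delta$ for $i\ge1$. Take $\mathsf s,W,\iota_0,\dots,\iota_N$ independent, and define the reports by
\[
s_i:=\iota_0\iota_ie_i,\qquad \zeta_i^1:=(s_i,\tau^i_1),\qquad\zeta_i^m:=\tau^i_m\quad(m\ge2).
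\]
This is an $n$-report market, and it is symmetric in the investors.

\medskip\noindent\textbf{Step 2: Reduction to a scalar equation.}
Each $s_i$ is uniform and independent of $(\mathsf s,R)$, under both $\P$ and $\Q$. For $j\ne i$, we have $\E[s_j\,|\,s_i,\mathsf s,R]=\delta e_ie_js_i$. For a function $u$ of a message and a price path, put
\begin{equation}\label{Un}
U_n(\tau,R):=\E\big[e_1e_2\,u(\tau^2,R)\,\big|\,\tau^1=\tau,\ R\big].
\end{equation}
Starting from $U_n(\tau^1,R)$, run the recursion \eqref{UV} for investor 1, and define the functions $\sB u$ and $\sC u$ by \eqref{BC}. The independence of $s_i$ and the symmetry between investors give
\begin{equation}\label{odd}
(\sB_i-\sC_i)\big(s_ju(\tau^j,R)\big)=\delta s_i\,\big((\sB-\sC)u\big)(\tau^i,R),\qquad j\ne i.
\end{equation}
By the same independence, $\sB_i-\sC_i$ maps functions of $(\tau^1,\dots,\tau^N,R)$ to functions of $(\tau^i,R)$, and $M_i$ is a function of $(\tau^i,R)$. The operators $\sB$ and $\sC$ do not depend on $\delta$.

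Let $\Delta_{m,j}$ be the increment of $R$ over $I_{m,j}$. Condition on the first $m$ entries of $\tau^1$ and on $R$ up to $t_m$. By Bayes' formula, a scenario with pattern $\ell$ that is compatible with these entries has probability proportional to
\begin{equation}\label{Bayes}
\text{(its weight)}\times\exp\Big(K\sum_{m'\le m}\sum_{j\le k}\ell_{m',j}\Delta_{m',j}\Big).
\end{equation}
We use \eqref{Bayes} and Wiener measure to define $\sB$ and $\sC$ pointwise on bounded Borel functions. As in Lemma~\ref{lem:rec}, $\|\sB\|\le2n-1$, both for the supremum norm and for the norm $\E_\Q\max_\tau|u(\tau,R)|$. For $q\in[0,q_1]$, define
\[
u_q:=\sum_{j\ge0}(q\sB)^j1,\qquad\text{so that}\qquad u_q=1+q\sB u_q,\quad|u_q|\le\overline u .
\]

The group $\Sigma$ acts on the model. An element $h\in\Sigma$ multiplies the first entry of every pattern and message coordinatewise by $h$, and multiplies $dR$ on $I_{1,j}$ by $h_j$. This preserves the weights, the signs $e_i$, formula \eqref{Bayes}, and Wiener measure. Hence it commutes with $\sB$ and $\sC$. Now $\sC u$ depends only on $\tau_1$, on which $\Sigma$ acts transitively. So $\sC u$ is constant for every invariant $u$. In particular,
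\[
\Phi(q):=1+q\,\sC u_q
\]
is a real number. It is continuous in $q$, and $\Phi(0)=1$. We shall show that $\Phi(q_1)<0$.

\medskip\noindent\textbf{Step 3: Posterior beliefs.}
Let $\hl=\hl(R)\in\Sigma^n$ be the pattern of signs of the $\Delta_{m,j}$. Call $R$ \emph{$m$-good} if $|\Delta_{m',j}|\ge K^{-1/2}$ for all $m'\le m$ and all $j$. Call a pair $(\tau,R)$ \emph{exceptional} if $\tau=\hl^{[m]}$ and $\hl_{m+1}=\bm1$ for some $m<n$. We claim that the following hold for all large $K$.
\begin{itemize}
\item[(a)] $\Q(R\text{ is $n$-good})\ge1-\eps$.
\item[(b)] Let $R$ be $n$-good and $(\tau,R)$ not exceptional. Given $\tau^1=\tau$ and $R$, the event $\{\tau^2=\hl,\ e_1e_2=e(\tau,\hl)\}$ has probability at least $1-\eps$.
\item[(c)] Let $1\le m<n$ and let $R$ be $m$-good. Given $(\tau^1_1,\dots,\tau^1_m)=(\hl_1,\dots,\hl_m)$ and $R$ up to $t_m$, the event $\{\tau^1_{m+1}=*\}$ has probability at least $1-\eps$.
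\end{itemize}

Assertion (a) is clear. On an $m$-good path, the exponential in \eqref{Bayes} is maximal for the patterns that begin with $(\hl_1,\dots,\hl_m)$. For any other pattern it is at most $e^{-2\sqrt K}$ times this maximum. Ratios of weights are at most $K^n$, and the number of scenarios does not depend on $K$. So it suffices, uniformly in the path, to compare the weights of the compatible scenarios whose pattern begins with $(\hl_1,\dots,\hl_m)$.

In (b) with $\tau\ne\hl$, the only such scenario is $\mathsf d(\hl,1,\tau)$. In (b) with $\tau=\hl$, scenario $\mathsf c(\hl,n)$ has weight $1$, and the others have weight $K^{-1}$. In (c), the scenarios $\mathsf c(\ell,m)$ have weight $K^{n-m}$, and all others have weight at most $K^{n-m-1}$. In each case the dominant scenarios lie in the stated event. This proves the claim, and we fix such a $K$.

\medskip\noindent\textbf{Step 4: The sign change.}
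Let $u:=u_{q_1}$, and let $U_m,V_m$ be the associated functions. Let $\underline u\in[-\overline u,\overline u]$ be the infimum of $u(\hl(R),R)$ over $n$-good paths. By \eqref{Un} and (b), we have $|U_n|\le\overline u$ everywhere, and
\begin{equation}\label{Un'}
e(\tau,\hl)\,U_n(\tau,R)\ge\underline u-2\eps\overline u\qquad\text{if $R$ is $n$-good and $(\tau,R)$ is not exceptional.}
\end{equation}
Each $U_m$ and $V_m$ is an average of $U_n$ over continuations. In these, future price increments follow Wiener measure, and future message entries follow \eqref{Bayes}.

First, let $0\le m<n$, let $R$ be $m$-good, and let $\tau_{m+1}\ne*$. By (a) and $2^{-k}\le\eps$, with probability at least $1-2\eps$ the continuation is $n$-good and has $\hl_{m+1}\ne\tau_{m+1}$. The message then disagrees with $\hl$, and in particular the pair is not exceptional. By \eqref{Un'},
\begin{equation}\label{Vm}
V_m\le-\underline u+2\eps\overline u+2\eps\cdot2\overline u=-\underline u+6\eps\overline u .
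\end{equation}

Second, let $1\le m<n$, let $R$ be $m$-good, and let $(\tau_1,\dots,\tau_m)=(\hl_1,\dots,\hl_m)$. By (a) and (c), with probability at least $1-3\eps$ the next entry is $*$, the continuation is $n$-good, and $\hl_{m+1}\ne\bm1$. The message is then $\hl^{[m]}$, and the pair is not exceptional. By \eqref{Un'},
\begin{equation}\label{Um}
U_m\ge\underline u-2\eps\overline u-3\eps\cdot2\overline u=\underline u-8\eps\overline u .
\end{equation}

Now evaluate $u=1+q_1\sB u$ at $(\hl(R),R)$ for an $n$-good $R$. By \eqref{Un'}--\eqref{Um}, each of the $2n-1$ terms $U_m$ and $-V_m$ of $\sB u$ is at least $\underline u-8\eps\overline u$. Taking the infimum over $R$ gives
\[
\underline u\ge1+(2n-1)q_1(\underline u-8\eps\overline u),\qquad\text{and hence}\qquad\underline u\ge\overline u-8\eps\overline u^2 .
\]
By \eqref{Vm} with $m=0$ and by \eqref{eps},
\[
\Phi(q_1)=1+q_1V_0\le1-q_1\overline u+14\eps\overline u^2<0 .
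\]

\medskip\noindent\textbf{Step 5: Conclusion.}
Choose $q\in(0,q_1)$ with $\Phi(q)=0$, and set $\delta:=q/\varrho\in(0,1)$. This completes the definition of the market. Since $1=-q\sC u_q$, we have $u_q=q(\sB-\sC)u_q$. Also, $u_q$ does not vanish a.e., because $u_q=1+q\sB u_q$.

Take $v,w$ from Lemma~\ref{lem:A}, and put $X_i^\circ:=v_is_iu_q(\tau^i,R)$. The vector $X^\circ$ is bounded and nonzero. By \eqref{odd},
\[
\sum_jA_{ij}\Pi_iX_j^\circ=\delta\varrho\,v_is_i\big((\sB-\sC)u_q\big)(\tau^i,R)=X_i^\circ .
\]
So if $X$ solves \eqref{system}, then so does $X+cX^\circ$ for every $c\in\R$. By Proposition~\ref{prop:char}, this proves (i).

For (ii), let $x_i=x_i^0+\chi s_i$, and suppose that \eqref{system} has a solution. Each $X_i$ is $\cG^i_T$-measurable and $\Q$-integrable. It therefore decomposes uniquely as
\[
X_i=G_i^0(\tau^i,R)+s_iG_i(\tau^i,R),
\]
with $\Q$-integrable $G_i^0(\tau,R)$ and $G_i(\tau,R)$ for every $\tau$. By Step 2, the coefficients of $s_i$ in \eqref{system} satisfy $G_i=e^{rT}\chi+\delta\sum_jA_{ij}(\sB-\sC)G_j$. Thus $G:=\sum_iw_iG_i$ solves
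\[
G=e^{rT}\chi+q(\sB-\sC)G .
\]
After averaging over $\Sigma$, we may assume that $G$ is invariant. Then $c:=e^{rT}\chi-q\sC G$ is a constant, and $G=c+q\sB G$. As $q\sB$ is a strict contraction for the norm $\E_\Q\max_\tau|\cdot|$, it follows that $G=cu_q$. Consequently
\[
e^{rT}\chi=c+q\sC G=c\,\Phi(q)=0,
\]
which contradicts $\chi\ne0$.\qed

\end{document}
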